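\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bin}{\mathrm{bin}}

\begin{document}

\title{How Much Data Does Optimal Querying Need?\\ An Exponential Threshold for $k$-ary Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the labeling of $L$ samples from $N$ equally likely classes by an oracle that sorts $k$ objects at a time into groups of the same class. For fixed $k$ and large $N$, the best query rate on an unlimited dataset is asymptotic to $N/(k(k-1))$. Our main result is that, for large $k$, this rate can be approached only on exponentially large datasets. There are absolute constants $\epsilon>0$ and $k_0$ such that, for $k\ge k_0$, large $N$ and $L\le e^{\epsilon N}$, every adaptive scheme spends on average at least $(1+\epsilon)N/(k(k-1))$ queries per sample. The same loss occurs on unlimited data if at most $e^{\epsilon N}$ unlabeled samples may be held in temporary bins, whereas $(2k)^N$ bins suffice to avoid it. Triplet queries behave differently. A move-to-front algorithm with $N$ bins attains the optimal rate $(1/6+o(1))N$, compared with about $0.2N$ for the greedy algorithm of Lahouti, Kostina and Hassibi. We also find the optimal leading constant for every fixed $k$ with $o(N)$ bins.
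\end{abstract}

\begin{IEEEkeywords}
Labeling datasets, clustering, entity resolution, query complexity, memory lower bounds
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{nnotators} who cannot name the class of an object can often tell which of several objects belong together. Showing $k$ objects at once yields $\binom k2$ comparisons, so such queries are attractive in entity resolution and crowdsourced clustering \cite{Wang12,Vinayak16}. Their real value depends on how many of these comparisons a scheme can put to use.

Lahouti, Kostina and Hassibi \cite{LKH} studied this question for the $k$-ary incidence coding ($k$IC) queries of \cite{LH16}. They measure a scheme by its query rate, the average number of queries per sample on a large dataset. For $N$ equally likely classes, their basic scheme handles one sample at a time and has rate about $N/(2(k-1))$. Their batch scheme has rate about $2N/(k(k-1))$. Their greedy triplet scheme keeps partly examined samples in $N$ temporary bins, and its rate is found numerically to be about $0.2N$. They give no lower bounds, and they ask how the last scheme extends to $k>3$.

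The order of the query complexity is well understood. Learning a partition of $L$ objects into $N$ classes takes $\Theta(NL)$ pairwise queries \cite{Davidson14,LM22}. Black, Mazumdar and Saha \cite{BMS} determine the trade-off between queries and rounds for deterministic schemes, and also treat $k$IC queries, which they call strong subset queries. Randomized schemes with few rounds are given in \cite{CDS}. In the average case, Lutz, de Panafieu, Scott and Stein \cite{Lutz21} characterize the optimal pairwise schemes for a uniformly random partition. For independent labels they analyze comparison with class representatives and conjecture that it is optimal. Memory-constrained query bounds for a different problem, correlation clustering, appear in \cite{GHP}. The lower bounds for $k$IC that we know of either count information or replace a query by its $\binom k2$ pairs. They do not detect any cost of having to ask the pairs together.

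In this work we show that there is such a cost, and that it disappears only when the dataset and the number of bins are exponential in $N$. The benchmark is the rate $N/(k(k-1))$, at which essentially no comparison is wasted. We obtain three results. (1) For all sufficiently large $k$, every scheme with at most $e^{\epsilon N}$ samples or bins exceeds the benchmark by a constant factor. This is the main theorem, and it places no restriction on adaptivity or computation. A short construction with $(2k)^N$ bins shows that the exponential scale is the right one. (2) For $k=3$, the benchmark is attained with only $N$ bins. (3) With $o(N)$ bins, the optimal rate is asymptotic to $N/(2\lfloor k^2/4\rfloor)$. Thus the storage used by the greedy scheme of \cite{LKH} is enough for optimal triplet querying, but no extension to large $k$ with comparable storage can be optimal.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:barrier} presents the lower bound, and Sections~\ref{sec:pool} and~\ref{sec:mtf} present the two algorithms. Section~\ref{sec:perf} compares the storage regimes, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

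\section{Preliminaries}\label{sec:prelim}
\subsection{Data Set and Queries}
The dataset has $L$ samples whose classes are independent and uniform on $\{1,\dots,N\}$. One labeled \emph{representative} of each class is also available. Samples and representatives are both called \emph{objects}. A $k$IC query is a set of at most $k$ objects, and the oracle returns its partition into classes. A \emph{scheme} chooses queries adaptively, possibly at random, and must output the class of every sample without error. We denote its number of queries by $T$.

The representatives are a convenience. Finding them takes $O(N^2\log N)$ queries on average, and naming the parts of a recovered partition takes at most $N^2$. For fixed $k$ and $L\gg N\log N$ they do not affect leading constants.

\subsection{Query Efficiency and Temporary Bins}
Let $R_k(N,L)$ be the minimum of $\E[T]/L$ over all schemes. A sample is \emph{pending} from the start of its first query until the scheme outputs its class. A scheme \emph{uses $M$ bins} if at most $M$ samples are pending at any time. It may remember all past answers. Let $R_k^{\bin}(N,M)$ be the lower limit, as $L\to\infty$, of the minimum of $\E[T]/L$ over such schemes. The normalized rates are
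\begin{equation}
\rho_k(N,L)=\frac{k(k-1)}{N}R_k(N,L),\qquad
\rho_k^{\bin}(N,M)=\frac{k(k-1)}{N}R_k^{\bin}(N,M).
\end{equation}

\subsection{Useful Comparisons}
We regard a query as a sequence of pairwise \emph{comparisons}, answered in a fixed order. A comparison is a \emph{match} if its objects have the same class.

For classes $a\ne b$, let $\Gamma_{ab}$ be the graph whose vertices are the objects of true class $a$ or $b$, with the two representatives identified as one \emph{root}. Its edges are the comparisons made so far between these objects. A comparison is \emph{useful} if its objects have different classes $a,b$ and lie in different components of $\Gamma_{ab}$ just before it is made. All other comparisons are \emph{wasted}.

\begin{lemma}\label{lem:kempe}
Every scheme has the following properties.
\begin{enumerate}
\item The expected number of useful comparisons is exactly $(N-1)L/2$.
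\item If, given the answers so far, the next comparison is wasted with probability $w$, then it is a match with probability at least $(1-w)/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:kempe}. The argument uses Kempe's interchange of two colors \cite{Kempe}.
\end{proof}

Both normalized rates are therefore at least $1-1/N$. A scheme has normalized rate $1+o(1)$ only if it wastes $o(NL)$ comparisons on average.

\section{The Exponential Barrier for $k$IC}\label{sec:barrier}
The next theorem shows that large queries cannot avoid waste unless very many samples are on hand.

\begin{theorem}\label{thm:main}
There are absolute constants $\epsilon>0$, $k_0$ and $N_0$ such that, for all $k\ge k_0$, $N\ge N_0$ and $1\le L,M\le e^{\epsilon N}$,
\begin{equation}
\rho_k(N,L)\ge 1+\epsilon\qquad\text{and}\qquad \rho_k^{\bin}(N,M)\ge 1+\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
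See Appendix~\ref{app:main}.
\end{proof}

We describe the idea. A scheme at the benchmark makes about $NL/2$ comparisons. Comparing two labeled objects achieves nothing, so for large $k$ nearly all comparisons are between unlabeled samples. The scheme must find about $L$ matches. Its comparisons must therefore match twice as often as comparisons of independent samples. This requires the samples in a query to have been excluded from largely the same classes, which can come about in two ways.

First, the samples may have been compared with \emph{different} partners that happen to have the same classes. Such coincidences have probability exponentially small in $N$. An entropy argument shows that they cannot supply the missing matches when $L$ is subexponential.

Second, the samples may have been compared with the \emph{same} partners. Because queries are large cliques, we then find many matching pairs $u,u'$ with two common partners $v,v'$ that also match. These four samples form a cycle in some $\Gamma_{ab}$, and one comparison on that cycle is wasted.

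\begin{remark}
For fixed $k$, allowing a vanishing fraction of wrong labels does not remove the barrier on the dataset size. If an expected fraction $\delta$ is wrong, we can check each label with one query and correct each wrong label with at most $N$ more. This adds at most $1+\delta N$ to the rate.
\end{remark}

\section{Query Scheme with $k$IC and Exponentially Many Bins}\label{sec:pool}
With exponentially many pending samples, the coincidences just described are guaranteed by the pigeonhole principle. Algorithm~\ref{alg:pool} uses them. Each \emph{active} sample has a list of the classes not yet excluded for it, and only samples with identical lists are queried together. After a query, some samples wait until their partners are labeled. Each negative answer then removes a known class from a list.

\begin{algorithm}[ht]
\caption{$k$IC Query Scheme with Identical Lists}\label{alg:pool}
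\begin{enumerate}
\item While no $k-1$ active samples have the same list, draw a new active sample with list $\{1,\dots,N\}$. If none is left to draw, label the pending samples one by one and stop.
\item Query $k-1$ active samples with a common list $S$ together with the representative of some $c\in S$. Label the samples that match the representative.
\item Choose one sample from each other group in the answer, and call these $u_1,\dots,u_j$. The remaining members of a group become \emph{copies} of its chosen sample. Sample $u_1$ stays active with list $S\setminus\{c\}$. For $i\ge2$, sample $u_i$ \emph{waits for} $u_{i-1}$.
\item Whenever a sample is labeled, label its copies and activate the samples waiting for it. The new list of a waiting sample $u_i$ is $S$ without $c$ and the classes of $u_1,\dots,u_{i-1}$, all taken from the query at which it began to wait. Return to step 1.
\end{enumerate}
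\end{algorithm}

\begin{theorem}\label{thm:pool}
For $k\ge2$, Algorithm~\ref{alg:pool} uses at most $(2k)^N$ bins and satisfies
\begin{equation}
\frac{\E[T]}{L}\le \frac{N-1}{k(k-1)}+1+\frac{N(2k)^N}{L}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pool}.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:pool} together locate the threshold.

\begin{corollary}
Fix $k\ge k_0$ and $0<\eta<\epsilon$. The least $L$ with $\rho_k(N,L)\le1+\eta$ and the least $M$ with $\rho_k^{\bin}(N,M)\le1+\eta$ are both $2^{\Theta(N)}$.
\end{corollary}

\section{Move-to-Front Algorithm with $3$IC}\label{sec:mtf}
\subsection{Algorithm Description}
For triplets, the lists can be kept in a single chain. As in the greedy scheme of \cite{LKH}, a query consists of a representative, an advancing sample and a sample from a temporary bin. We add a reordering of the classes by the move-to-front rule of self-organizing lists \cite{McCabe}.

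Let $\sigma(1),\dots,\sigma(N)$ be the current order. A sample has \emph{depth} $t$ if the classes excluded for it are exactly $\sigma(1),\dots,\sigma(t)$. Bin $t$ holds at most one sample, of depth $t$. A stored sample that meets the advancing sample and a representative without a match learns two exclusions. Once the class of the advancing sample is moved to the front, the excluded classes again form a prefix of the order.

Matches leave vacancies in the bins, which are repaired periodically. Algorithm~\ref{alg:mtf} has a small parameter $\gamma>0$ and a large integer parameter $J$. It uses bins $0,\dots,n-1$, divided into \emph{segments} of $h=\lfloor\gamma^3N\rfloor$ consecutive bins. Here $n$ is the largest multiple of $h$ not exceeding $(1-\gamma)N$. To \emph{finish} a sample is to compare it with its remaining classes one by one. To \emph{fill} bin $t$ is to compare fresh samples with $\sigma(1),\dots,\sigma(t)$ until one has no match, and to store that one in the bin.

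\begin{algorithm}[ht]
\caption{Move-to-Front Triplet Query Algorithm}\label{alg:mtf}
\begin{enumerate}
\item Fill all $n$ bins.
\item Perform $J$ passes, each as follows.
\begin{enumerate}
\item Draw a fresh sample $f$. For $t=0,1,\dots$, query $f$, the representative of $\sigma(t+1)$ and the sample in bin $t$, if any. Stop when $f$ matches a representative, say that of $\sigma(\tau)$.
\item Label $f$ and all matched samples. Move $\sigma(\tau)$ to the front of the order.
\item Set aside the samples left in bins $\tau-2$ and $\tau-1$ as \emph{spares} with index $\tau$. Move the contents of every bin $t\le\tau-3$ to bin $t+2$, finishing any sample that moves beyond the last bin. Fill bins $0$ and $1$ if empty.
\end{enumerate}
\item For each $i$, pair as many vacancies in segment $i$ as possible with spares whose index is in segment $i-2$. Compare a spare paired with bin $t$ with those of $\sigma(1),\dots,\sigma(t)$ not yet excluded for it, and store it there if it has no match. Finish the unpaired spares and fill the remaining vacancies.
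\item Return to step 2. Whenever the dataset runs out, finish all pending samples and stop.
\end{enumerate}
\end{algorithm}

\subsection{Performance Analysis}
A pass costs about $N/2$ queries on average and draws about three fresh samples. The next theorem shows that the repairs do not change the resulting rate.

\begin{theorem}\label{thm:mtf}
As $N\to\infty$, $R_3^{\bin}(N,N)=(1/6+o(1))N$. Moreover, $R_3(N,L)=(1/6+o(1))N$ whenever $L/N\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mtf}.
\end{proof}

\section{Performance Evaluation}\label{sec:perf}
To compare the storage regimes, we also need to know what a small number of bins can achieve.

\begin{theorem}\label{thm:few}
Fix $k\ge2$ and let $N\to\infty$.
\begin{enumerate}
\item If $k\le M=o(N)$, then $\rho_k^{\bin}(N,M)\to\binom k2/\lfloor k^2/4\rfloor$.
\item If $M/N\to\infty$, then $\rho_k^{\bin}(N,M)\le3/2+o(1)$.
\end{enumerate}
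\end{theorem}
\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

Table~\ref{tab} collects the results. For triplets, the basic scheme of \cite{LKH} is asymptotically optimal with $o(N)$ bins, and $N$ bins give all the improvement there is. For large $k$ there are at least three distinct regimes. The batch rate of \cite{LKH} is close to the optimum for $o(N)$ bins. Polynomially many bins give a constant-factor improvement, and exponentially many give a further one.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & $k=3$ & fixed $k\ge k_0$ & Reference\\\hline\hline
Basic & $3/2$ & $k/2$ & \cite{LKH}\\\hline
Batch & $2$ & $2$ & \cite{LKH}\\\hline
Greedy & $\approx1.2$ & & \cite{LKH}\\\hline\hline
Optimum, $k\le M=o(N)$ & $3/2$ & $\binom k2/\lfloor k^2/4\rfloor$ & Th.~\ref{thm:few}\\\hline
Optimum, $N\ll M\le e^{\epsilon N}$ & $1$ & in $[1+\epsilon,\,3/2]$ & Th.~\ref{thm:main}, \ref{thm:mtf}, \ref{thm:few}\\\hline
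Optimum, $M\ge(2k)^N$ & $1$ & $1$ & Th.~\ref{thm:pool}\\\hline
\end{tabular}
\caption{Query rates as $N\to\infty$, in units of $N/(k(k-1))$.}\label{tab}
\end{table}

\section{Concluding Remarks}\label{sec:conc}
Query rates are usually computed in the limit of a large dataset. For $k$IC with large $k$, the optimal rate approaches this limit only when the dataset is exponential in the number of classes. For triplets, it does so as soon as $L\gg N$.

Several questions remain. (1) Our values of $k_0$ and $1/\epsilon$ are extremely large, and the proof gives no information about a particular small $k$. The least $k$ with an exponential threshold is at least $4$, and we do not know whether it equals $4$. (2) The optimal constant in the middle regime of Table~\ref{tab} is not determined. (3) All our results concern equally likely classes and an error-free oracle. Nonuniform classes and noisy answers are left open.

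\begin{thebibliography}{99}
\bibitem{Wang12} J. Wang, T. Kraska, M. J. Franklin, and J. Feng, ``CrowdER: Crowdsourcing entity resolution,'' \emph{Proc. VLDB Endowment}, vol. 5, 2012.
\bibitem{Vinayak16} R. K. Vinayak and B. Hassibi, ``Crowdsourced clustering: Querying edges vs triangles,'' in \emph{NeurIPS}, 2016.
\bibitem{LKH} F. Lahouti, V. Kostina, and B. Hassibi, ``How to query an oracle? Efficient strategies to label data,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}; arXiv:2110.02341, 2021.
\bibitem{LH16} F. Lahouti and B. Hassibi, ``Fundamental limits of budget-fidelity trade-off in label crowdsourcing,'' in \emph{NeurIPS}, 2016.
\bibitem{Davidson14} S. Davidson, S. Khanna, T. Milo, and S. Roy, ``Top-$k$ and clustering with noisy comparisons,'' \emph{ACM Trans. Database Syst.}, vol. 39, 2014.
\bibitem{LM22} X. Liu and S. Mukherjee, ``Tight query complexity bounds for learning graph partitions,'' in \emph{COLT}, 2022.
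\bibitem{BMS} H. Black, A. Mazumdar, and B. Saha, ``Learning partitions with optimal query and round complexities,'' in \emph{COLT}, 2025; arXiv:2505.05009.
\bibitem{CDS} D. Chakrabarty, A. Dudeja, and D. Saulpic, ``Randomized algorithms for learning partitions with near optimal query complexity in constant rounds,'' arXiv:2608.02176, 2026.
\bibitem{Lutz21} Q. Lutz, \'E. de Panafieu, A. Scott, and M. Stein, ``Active clustering for labeling training data,'' in \emph{NeurIPS}, 2021.
\bibitem{GHP} S. Garg, S. He, and P. A. Papakonstantinou, ``Query lower bounds for correlation clustering under memory constraints,'' arXiv:2605.23104, 2026.
\bibitem{Kempe} A. B. Kempe, ``On the geographical problem of the four colours,'' \emph{Amer. J. Math.}, vol. 2, 1879.
\bibitem{McCabe} J. McCabe, ``On serial files with relocatable records,'' \emph{Operations Research}, vol. 13, 1965.
\bibitem{Rodl} V. R\"odl, ``On a packing and covering problem,'' \emph{European J. Combin.}, vol. 6, 1985.
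\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:kempe}}\label{app:kempe}
Condition on the random choices of the scheme. Given the answers so far, the labeling is uniform over those consistent with them. Exchanging $a$ and $b$ on a component of $\Gamma_{ab}$ that does not contain the root changes neither the answers nor $\Gamma_{ab}$.

Say that the next comparison, between $u$ and $v$, \emph{joins} $\Gamma_{ab}$ if $u$ and $v$ are vertices of $\Gamma_{ab}$ in different components. On the labelings where it does, exchange $a$ and $b$ on the component of $u$ if that has no root, and on the component of $v$ otherwise. This is an involution that reverses the next answer. Hence, given the past, a comparison that joins $\Gamma_{ab}$ is equally likely to be useful or to be a match.

A match joins at most $N-1$ of the graphs. Summing over $\{a,b\}$ gives $1-w\le(N-1)\Pr\{\text{match}\}$, which proves part 2.

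At the end every $\Gamma_{ab}$ is connected, since otherwise two labelings would give the same answers. The number of comparisons that join $\Gamma_{ab}$ thus equals the number of samples of class $a$ or $b$. These numbers sum to $(N-1)L$. In expectation half of the joins are useful comparisons, and each useful comparison joins exactly one graph. This proves part 1.

\section{Proofs of Section~\ref{sec:barrier}}\label{app:main}
We first treat a single query size. Theorem~\ref{thm:main} is deduced in the last subsection.

\begin{proposition}\label{prop}
There is an integer $k\ge3$ for which no sequence of $k$IC schemes with $N\to\infty$ and $\ln L=o(N)$ satisfies
\begin{equation}\label{eq:opt}
\binom k2\E[T]\le\Big(\frac12+o(1)\Big)NL .
\end{equation}
\end{proposition}

Fix a large integer $C$, put $D=2C$, and then fix $k\ge C$ sufficiently large in terms of $C$. Suppose that such a sequence exists. Throughout, $N$ is large, and $o(\cdot)$ refers to $N\to\infty$ with $C$ and $k$ fixed.

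\subsection{Set Up}
A \emph{cluster} is a component of the graph of matches found so far. We may assume that the schemes are deterministic. By appending $L$ queries, we may assume that every sample ends in the cluster of its representative. By dropping redundant samples and padding with representatives, we may assume that every query has exactly $k$ objects and no two samples from the same cluster. These changes preserve \eqref{eq:opt}. By \eqref{eq:opt} and Lemma~\ref{lem:kempe},
\begin{equation}\label{eq:waste}
k^2\E[T]\le2NL,\qquad \E[\text{number of wasted comparisons}]=o(NL).
\end{equation}

\emph{Open and closed clusters.} Initially the samples are \emph{open} and the representatives are \emph{closed}. Every sample starts with \emph{load} $1$. When a query begins, each open sample in it gains load $k/N$. The load of a set is the sum of the loads of its samples. A match between two open clusters gives an open cluster. An open cluster closes in one of two ways:
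\begin{itemize}
\item It matches a closed object.
\item Its load has reached $C$. This is checked after each update of the loads and after each comparison, and is called a \emph{disclosure}.
\end{itemize}
The total load is at most $L+k^2T/N$, so the expected number of disclosures is at most $3L/C$.

The set of samples in an open cluster just before it closes is a \emph{block}. Let $B$ be the final number of blocks. A \emph{piece} is a block or a currently open cluster. At all times the pieces partition the samples, and each has load at most $D$. Consequently:
\begin{quote}
(P) A piece has at most $D$ samples. In total, they are open at the start of at most $DN/k$ queries containing them, and they take part in at most $DN$ comparisons while open.
\end{quote}

\emph{Types of comparisons.} A comparison is \emph{inner} if it is between two distinct open clusters. It is a \emph{test} if exactly one of its objects is open, and \emph{outer} if both are closed. From now on an \emph{edge} is an inner comparison that is not a match.

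An \emph{event} is an inner match, a matching test or a disclosure. Each event reduces the number of open clusters by one, so there are exactly $L$ events. A query is \emph{quiet} if no event occurs at its start or during it. At most $L$ queries are not quiet, and they contain $o(NL)$ comparisons. In a quiet query, every pair of open samples is an edge. All these notions are determined by the answers alone.

\subsection{The Entropy Budget}
A \emph{step} is a comparison or a disclosure, with simultaneous disclosures taken one at a time. Consider an observer who sees the answers and is also told the class of each disclosed cluster. The observer knows the class of every closed object. Let $\mathcal G_t$ be the observer's information before step $t$.

A \emph{trial} is a possible event at a step, together with its probability $p$ given $\mathcal G_t$. An inner comparison has one trial, namely a match. A test or disclosure $t$ concerns one open cluster $U_t$, and its trials have the form ``$U_t$ has class $b$''. A test has one such trial and a disclosure has $N$. We write $p_t(b)$ for their probabilities, and set $p_t(b)=0$ for classes that are not tried. We will use the following observation.
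\begin{quote}
(U) For each sample $u$ and class $b$, at most one step $t$ has $u\in U_t$ and $p_t(b)>0$.
\end{quote}
Indeed, after such a step, $u$ is closed or is known not to have class $b$.

Summing over all trials, $\E\sum p=L$. Since $-(1-p)\ln(1-p)\le p$, the conditional entropy of a step is at most the sum of $p-p\ln p$ over its trials. The steps determine the labeling, whose entropy is $L\ln N$. The chain rule gives
\begin{equation}\label{eq:budget}
\E\sum p\ln(Np)\le L .
\end{equation}
Each term is at least $-1/(eN)$, and the expected number of trials is at most $2NL$. So the positive terms have expected sum at most $2L$. Give the trials at each step $t$ weights $z\in[0,1]$ determined by $\mathcal G_t$. Splitting at $p=\theta/N$, for any $\theta>1$, yields
\begin{equation}\label{eq:ui}
\E\sum_{\text{successful trials}}z=\E\sum pz\le\frac\theta N\,\E\sum z+\frac{2L}{\ln\theta}.
\end{equation}

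\begin{lemma}\label{lem:blocks}
The expected number of edges in quiet queries is at least $(1/2-O(C^{-1/2}))NL$, and $\E[B]=O(L/\ln C)$. The implied constants are absolute.
\end{lemma}
\begin{proof}
Consider the number of components of $\Gamma_{ab}$ that contain a closed object. It starts at one and is never smaller. It grows only at a disclosure of class $a$ or $b$, by at most one. It drops by one at each useful outer comparison with classes $a,b$. So there are at most $N-1$ useful outer comparisons per disclosure. By \eqref{eq:waste}, the expected number of outer comparisons is at most $3NL/C+o(NL)$.

A quiet query with $y$ closed objects has $\binom y2$ outer comparisons and at most
\[
ky\le k+\frac{k^2}{2\sqrt C}+\sqrt C\binom y2
\]
tests. Since $k\ge C$, the expected number of tests is $O(NL/\sqrt C)$. There are at least $(N-1)L/2$ comparisons in expectation, and the first claim follows.

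For the second, apply \eqref{eq:ui} with $z$ the indicator of a test and $\theta=C^{1/4}$, and add the disclosures.
\end{proof}

\subsection{Absence of Coincidences}
For a set $W$ of samples, define
\[
\Lambda_W(b,t)=\sum_s p_s(b),
\]
where $s<t$ ranges over the tests and disclosures at which an edge already joins $U_s$ to $W$. This is the accumulated probability that a neighbor of $W$ closes with class $b$. Write
\[
\Lambda_t(b)=\Lambda_{U_t}(b,t),\qquad g_t(b)=\min\{\Lambda_t(b),D\}.
\]
The next lemma is the only place where $\ln L=o(N)$ is used.

\begin{lemma}\label{lem:coin}
$\displaystyle \E\sum_{t,b:\ p_t(b)>0}e^{g_t(b)}\le9NL$.
\end{lemma}
\begin{proof}
Fix a set $W$ of at most $D$ samples. For each class $b$ define a process $Y_b$. Before step $t$ it equals $\exp(\min\{\Lambda_W(b,t),D\})$, with two exceptions. It becomes zero permanently when a cluster joined to $W$ by an edge closes with class $b$. It is stopped just before the step $t$, if any, with $U_t=W$ and $p_t(b)>0$. If it is stopped there, it has not become zero, because $W$ can still have class $b$. Its final value is then $e^{g_t(b)}$.

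We claim that $Z=\prod_b(1+e^{-D}Y_b)$ is a supermartingale. It changes only at steps $s$ where an edge joins $U_s$ to $W$. At such a step put $p_b=p_s(b)$ if $Y_b$ has not been stopped, and $p_b=0$ otherwise. Let $y_b$ be the next value of $e^{-D}Y_b$ if it is not set to zero. Then $y_b\le e^{p_b}e^{-D}Y_b$. At most one coordinate is set to zero, so the conditional expectation of the next value of $Z$ is
\[
\Big(1-\sum_b\frac{p_by_b}{1+y_b}\Big)\prod_b(1+y_b)\le\prod_b\big(1+(1-p_b)y_b\big)\le Z .
\]
Here we used $1-\sum x_b\le\prod(1-x_b)$ for $x_b\in[0,1]$, and $(1-p)e^p\le1$.

Initially $Z\le\exp(e^{-D}N)$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, Markov's inequality shows that the final values satisfy
\[
\Pr\Big\{\sum_bY_b>4N\Big\}\le\exp(-e^{-D}N).
\]
There are at most $(L+1)^D=e^{o(N)}$ sets $W$. With probability $1-o(1)$, therefore, $\sum_bY_b\le4N$ for all of them.

At most $2L$ distinct sets occur as open clusters in one run. By (U), the sum in the lemma is at most $8NL$ with probability $1-o(1)$, and is always at most $2e^DNL$.
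\end{proof}

\subsection{Common Neighbors Are Necessary}
Two pieces are \emph{adjacent} if an edge joins them. For an inner comparison $t$, let $c_t$ be the number of pieces adjacent to both of its clusters just before $t$. By (P), $c_t\le DN$.

\begin{lemma}\label{lem:common}
There is $c>0$, depending on $C$ but not on $k$, such that $\E\sum_{t\text{ inner}}c_t\ge cN^2L$.
\end{lemma}
\begin{proof}
For a test or disclosure $t$, set $p'_t(b)=p_t(b)$ if $p_t(b)\le e^D/N$ and $\Lambda_t(b)\le D$, and set $p'_t(b)=0$ otherwise. Define
\[
d_t=\sum_b\big(p_t(b)-p'_t(b)\big),\qquad A=\sum_{t,b}p'_t(b)\Lambda_t(b).
\]

\emph{Step 1: an upper bound from entropy.} We use $p\ln(p/y)\ge p-y$. For an inner comparison, take $y=2/N$ to get $p\ln(Np)\ge(1+\ln2)p-2/N$. There are $L-B$ inner matches. By \eqref{eq:opt}, the inner comparisons contribute at least
\[
(1+\ln2)(L-\E[B])-(1+o(1))L
\]
to the left side of \eqref{eq:budget}.

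Now consider any other trial, with $p=p_t(b)>0$. If $p>e^D/N$, then $p\ln(Np)\ge Dp$. Otherwise take $y=e^{g_t(b)}/(1000N)$ to get
\[
p\ln(Np)\ge p\,g_t(b)-7p-\frac{e^{g_t(b)}}{1000N}.
\]
By Lemma~\ref{lem:coin}, these trials contribute at least $\E[A+D\sum d_t]-7\E[B]-0.009L$. Since $1-\ln2<0.307$, inequality \eqref{eq:budget} and Lemma~\ref{lem:blocks} give, for large $C$,
\begin{equation}\label{eq:upper}
\E\Big[A+D\sum_td_t\Big]\le0.33L .
\end{equation}

\emph{Step 2: a lower bound from the clique structure.} Let $q$ be a quiet query with $r$ open samples. For each such sample $u$, define the vector
\[
\lambda_{u,q}=\sum_{t\text{ after }q:\ u\in U_t}p'_t\ \in\mathbb R^N .
\]
By (U), its coordinates lie in $[0,e^D/N]$. Put $m=\sum_u\|\lambda_{u,q}\|_1$. The Cauchy--Schwarz inequality and $m^2\ge2rm-r^2$ give
\begin{equation}\label{eq:psd}
\sum_{\{u,v\}}\langle\lambda_{u,q},\lambda_{v,q}\rangle
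=\frac12\Big\|\sum_u\lambda_{u,q}\Big\|_2^2-\frac12\sum_u\|\lambda_{u,q}\|_2^2
\ge\frac{2rm-r^2-re^{2D}}{2N},
\end{equation}
where the first sum is over the edges of $q$.

Each of the $r$ samples closes exactly once after $q$. So if $p'_t$ were replaced by $p_t$, the expectation of $m$ given the observer's information at the end of $q$ would be $r$. By (P), a given $d_t$ is subtracted from the quantities $m$ at most $DN/k$ times in all. Each subtraction has coefficient $r/N\le k/N$ in \eqref{eq:psd}.

Let $H$ be the sum of the left side of \eqref{eq:psd} over all quiet queries. We obtain
\begin{equation}\label{eq:lower}
\E\Big[H+D\sum_td_t\Big]\ge\E\sum_{q\text{ quiet}}\frac{r^2-re^{2D}}{2N}
\ge\Big(\frac12-O(C^{-1/2})-\frac{e^{2D}}k\Big)L\ge0.45L,
\end{equation}
by Lemma~\ref{lem:blocks}, \eqref{eq:waste} and the choice of $C$ and $k$.

\emph{Step 3: parallel edges.} Call an edge \emph{parallel} if some other edge joins the same two final blocks. Let $P$ be the number of parallel edges. Each contributes at most $e^{2D}/N$ to $H$.

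Consider a nonparallel edge $\{u,v\}$ of a quiet query $q$. Its contribution is the sum of $\langle p'_s,p'_t\rangle$ over steps $s,t$ after $q$ with $u\in U_s$ and $v\in U_t$. These steps are distinct because $u$ and $v$ have different classes. Each of $U_s$ and $U_t$ lies inside a final block, so the pair $\{s,t\}$ arises from at most one nonparallel edge. If, say, $s<t$, then the edge joins $U_s$ to $U_t$ before step $s$. Hence $p_s$ is a summand of $\Lambda_t$. It follows that the nonparallel edges contribute at most $A$, and
\[
H\le A+e^{2D}P/N.
\]
Comparing \eqref{eq:upper} with \eqref{eq:lower} gives $\E[P]\ge0.12\,e^{-2D}NL$.

\emph{Step 4: common neighbors.} Follow the number of adjacent pairs of pieces. A new edge raises it by one unless its clusters were already adjacent, in which case the comparison is wasted. An inner match $t$ lowers it by $c_t$. Nothing else changes it. Its final value is at most the number of edges minus $P/2$. By \eqref{eq:waste},
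\[
\E\sum_{t\text{ inner match}}\frac{c_t}{DN}\ge c'L,\qquad c'=\frac{0.05\,e^{-2D}}D .
\]
Apply \eqref{eq:ui} with $\theta=e^{4/c'}$, taking $z=c_t/(DN)$ on inner comparisons and $z=0$ elsewhere. This gives the lemma with $c=Dc'/(2\theta)$.
\end{proof}

\subsection{Common Neighbors Force Waste}
In this subsection we condition on the answers only, so that part 2 of Lemma~\ref{lem:kempe} applies. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $C$ but \emph{not} on $k$. Two samples are \emph{neighbors} once an edge has joined them.

For an inner comparison $t$ between $v$ and $v'$, let $s_t$ be the number of earlier inner matches $\{u,u'\}$ such that $u$ and $u'$ are already neighbors of both $v$ and $v'$. The inner matches form a forest and $v$ has at most $DN$ neighbors, so $s_t\le DN$.

\begin{lemma}\label{lem:few}
$\E\sum_ts_t=o(N^2L)$.
\end{lemma}
\begin{proof}
Suppose that $t$ is a match. Each pair counted by $s_t$ gives a cycle $u,v,u',v'$ of edges on two classes. The last of its four edges to appear is wasted. Moreover, $u,u'$ lie in one block and $v,v'$ in another. By (P), a wasted comparison arises in this way at most $2D^2$ times. Hence $\E\sum_{t\text{ match}}s_t=o(NL)$.

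The number $s_t$ is determined by the answers before $t$. Part 2 of Lemma~\ref{lem:kempe} gives
\[
\E\sum_ts_t\le N\,\E\sum_{t\text{ match}}s_t+\E\sum_{t\text{ wasted}}s_t=o(N^2L).\qedhere
\]
\end{proof}

The next lemma contradicts Lemma~\ref{lem:few}, and so proves Proposition~\ref{prop}.

\begin{lemma}
$\E\sum_ts_t=\Omega(N^2L/k)$.
\end{lemma}
\begin{proof}
\emph{Step 1: dense sets.} For a sample $x$, let $V_x$ be the set of samples whose piece is adjacent to the piece of $x$. This set grows with time and has at most $D^2N$ elements. By symmetry of adjacency, a sample ever belongs to at most $D^2N$ of these sets.

Let $Q_x(q)$ be the set of samples of query $q$ that are open and lie in $V_x$ when $q$ begins. By (P), $\sum_q|Q_x(q)|\le D^3N^2/k$. Call $q$ an \emph{$x$-query} if $|Q_x(q)|\ge ck/D^3$, with $c$ from Lemma~\ref{lem:common}. There are $O(N^2/k^2)$ $x$-queries. The other queries contribute at most $cN^2/2$ to $\sum_q\binom{|Q_x(q)|}2$.

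For an inner comparison $t$ in a quiet query $q$, at least $c_t-k$ pieces were adjacent to both clusters when $q$ began. So both samples lie in $Q_x(q)$ for at least $c_t-k$ choices of $x$. The queries that are not quiet contribute at most $k^2DNL$ to $\sum c_t$. Lemma~\ref{lem:common} therefore gives
\[
\E\sum_x\ \sum_{\text{quiet $x$-queries }q}\binom{|Q_x(q)|}2\ge\Big(\frac c2-o(1)\Big)N^2L .
\]

Let $G_x$ be the set of distinct pairs counted in the inner sum. A repeated comparison is wasted and is counted for at most $D^2N$ choices of $x$. So the same lower bound holds for $\E\sum_x|G_x|$. Call $x$ \emph{rich} if $|G_x|\ge cN^2/4$. Since $|G_x|\le D^4N^2$, the expected number of rich samples is $\Omega(L)$.

\emph{Step 2: comparisons with a common neighbor.} Fix $x$. A \emph{visit} of $v$ is a quiet $x$-query $q$ with $v\in Q_x(q)$. Put $\ell=\lceil cN/(24D^2k)\rceil$. Say that $v$ is \emph{busy after} $q$ if it has at least $\ell$ visits after $q$.

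Suppose that $x$ is rich. Discard each pair of $G_x$ that first occurs in one of the last $2\ell$ visits of one of its samples. This removes at most $D^2N\cdot2\ell k\le cN^2/8$ pairs. For each remaining pair $\{u,v\}$, both samples have at least $2\ell$ later visits. Name them so that the $\ell$th later visit of $u$ is no later than that of $v$. At each of the next $\ell$ visits $q$ of $u$, the sample $v$ is already a neighbor of $u$ and is busy after $q$.

Consider the pairs $(q,v)$ where $q$ is a quiet $x$-query and $v$ is busy after $q$. There are $O(N^3/k^2)$ of them. Let $j(q,v)$ be the number of members of $Q_x(q)$ that are neighbors of $v$ before $q$. We have shown that $\sum j(q,v)\ge cN^2\ell/8=\Omega(N^3/k)$. The average of $j(q,v)$ is thus $\Omega(k)$. For $k$ large in terms of $C$, convexity gives
\begin{equation}\label{eq:cherries}
\sum_{(q,v)}\binom{j(q,v)}2=\Omega(N^3).
\end{equation}

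\emph{Step 3: matches with a common neighbor.} An \emph{$(x,v)$-comparison} is an inner comparison, in an $x$-query $q$, between two members of $Q_x(q)$ that are neighbors of $v$ before $q$. This property is determined by the previous answers. A given comparison has it for $O(N^2)$ pairs $(x,v)$.

Call such a comparison \emph{early} if $v$ is busy after $q$, with respect to $x$. Being early depends on the future, but the early $(x,v)$-comparisons form an initial segment of all $(x,v)$-comparisons. By \eqref{eq:cherries}, their expected number, summed over $(x,v)$, is $\Omega(N^3L)$. Let $\pi_t$ be the probability that comparison $t$ matches, given the previous answers. Part 2 of Lemma~\ref{lem:kempe} and \eqref{eq:waste} give
\[
\E\sum_{x,v}\ \sum_{t\text{ early}}\pi_t\ge\frac{\Omega(N^3L)-O(N^2)\cdot o(NL)}N=\Omega(N^2L).
\]

For each $(x,v)$, the partial sums of $\mathbf 1\{t\text{ matches}\}-\pi_t$ over all $(x,v)$-comparisons form a martingale. Let $Z_{x,v}$ be its maximum absolute value. There are at most $L$ inner matches, so Doob's $L^2$ inequality gives $\E\sum_{x,v}Z_{x,v}^2=O(N^2L)$. A pair $(x,v)$ can have an early comparison only if $v$ eventually lies in $V_x$, and there are at most $D^2NL$ such pairs. By the Cauchy--Schwarz inequality, the expected sum of $Z_{x,v}$ over these pairs is $O(N^{3/2}L)$. Hence
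\begin{equation}\label{eq:early}
\E\big|\{(x,v,m):\ m\text{ is an early $(x,v)$-comparison and a match}\}\big|=\Omega(N^2L).
\end{equation}

\emph{Step 4: comparisons between the common neighbors.} Consider the triples $(x,m,q)$ where $m$ is an inner match with both samples in $V_x$, and $q$ is a later quiet $x$-query. There are at most $L\cdot D^2N\cdot O(N^2/k^2)=O(N^3L/k^2)$ of them. For such a triple, let $y$ be the number of members of $Q_x(q)$ that are neighbors of both samples of $m$ before $q$.

Each triple in \eqref{eq:early} contributes at least $\ell$ to $\sum y$, through the later visits of $v$. So $\E\sum y=\Omega(N^3L/k)$. Since $\binom y2\ge y-1$, for $k$ large in terms of $C$ we get
\[
\E\sum\binom y2\ge\Omega(N^3L/k)-O(N^3L/k^2)=\Omega(N^3L/k).
\]
Each pair counted here is an inner comparison $t$ for which $m$ is counted in $s_t$. A given $(m,t)$ arises from at most $D^2N$ choices of $x$. The lemma follows.
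\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $K$ be the query size given by Proposition~\ref{prop}. There is $\epsilon_0\in(0,1)$ such that
\begin{equation}\label{eq:K}
\rho_K(N,L)\ge1+\epsilon_0\qquad\text{whenever } N\ge1/\epsilon_0\text{ and }L\le e^{\epsilon_0N}.
\end{equation}
Otherwise, letting $\epsilon_0\to0$ would produce a sequence excluded by the proposition.

\emph{Bins.} Let $L'=\lfloor e^{\epsilon_0N}\rfloor$ and $M\le e^{\epsilon_0N/2}$. Take a $K$IC scheme for $L$ samples that uses $M$ bins. Unqueried samples are interchangeable, so we may assume that samples first appear in index order. Form $\lfloor L/L'\rfloor$ consecutive groups of $L'$ samples. Let $T_j$ count the queries from the first one containing a sample of group $j$ up to, but not including, the first one containing a sample beyond that group. If there is no such sample, count to the end.

We obtain a scheme for $L'$ real samples by placing them in group $j$ and drawing the classes of all other samples ourselves. Queries before the counted interval need no oracle. Within the interval, we replace each simulated sample by the representative of its class. When the interval ends, at most $M$ real samples are unlabeled, and we label them with at most $MN$ queries. Thus $\E[T_j]+MN\ge L'R_K(N,L')$. Summing over $j$ and using \eqref{eq:K} gives, for large $N$,
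\[
\rho_K^{\bin}(N,M)\ge1+\epsilon_0-K^2M/L'\ge1+\epsilon_0/2 .
\]

\emph{All large $k$.} We use the case of pairs in R\"odl's covering theorem \cite{Rodl}, a case that goes back to Erd\H{o}s and Hanani. It states that, for fixed $K$ and $k\to\infty$, the pairs of a $k$-set can be covered by $(1+o(1))\binom k2/\binom K2$ subsets of size $K$. For $k\ge k_0$, a $k$IC query can therefore be simulated by at most $(1+\epsilon_0/8)\binom k2/\binom K2$ queries of size at most $K$, with no additional bins. Both normalized rates for $k$ are at least $(1+\epsilon_0/2)/(1+\epsilon_0/8)\ge1+\epsilon_0/4$. The theorem follows with $\epsilon=\epsilon_0/4$.

\section{Proofs of Section~\ref{sec:pool}}\label{app:pool}
The list of a sample always contains its class and shrinks between its successive queries. So Algorithm~\ref{alg:pool} is correct and terminates.

Define the \emph{family} of a sample recursively, as the sample together with the families of its copies and of the samples waiting for it. The families of the active samples partition the pending samples. We claim that an active sample with list $S$ has two properties:
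\begin{enumerate}
\item Its family has at most $(k-1)^{N-|S|}$ members.
\item Every object outside its family that has been compared with a member of the family has class outside $S$.
\end{enumerate}
Both hold for a new sample. After a query with list $S$, the family of $u_i$ is a union of at most $k-1$ former families, and its next list is a proper subset of $S$. The objects of this query outside that family have class $c$ or the class of one of $u_1,\dots,u_{i-1}$. These are exactly the classes removed from its list. The family is untouched while $u_i$ waits. The claim follows by induction.

A new sample is drawn only when at most $(k-2)2^N$ samples are active. By property 1, at most $(k-2)2^N(k-1)^N+1\le(2k)^N$ samples are ever pending.

By property 2, for $a,b\in S$, the component of $\Gamma_{ab}$ containing an active sample with list $S$ lies inside its family. So in a step 2 query with no match, all $\binom k2$ comparisons are useful. By Lemma~\ref{lem:kempe}, the expected number of such queries is at most $(N-1)L/(k(k-1))$. Every other step 2 query labels an active sample or turns one into a copy, so there are at most $L$ of them. The final labeling in step 1 takes at most $N(2k)^N$ queries. This proves Theorem~\ref{thm:pool}.

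\section{Proofs of Section~\ref{sec:mtf}}\label{app:mtf}
The lower bounds in Theorem~\ref{thm:mtf} follow from Lemma~\ref{lem:kempe}. For the upper bounds, fix $\gamma$, then fix $J$ large in terms of $\gamma$, and let $N\to\infty$. At most $n+2J+2\le N$ samples are pending at any time.

\subsection{The Invariant}
Consider a pass. An unmatched sample from bin $t\le\tau-2$ has excluded $\sigma(1),\dots,\sigma(t+1)$ and $\sigma(\tau)$. These are the first $t+2$ classes of the new order. An unmatched sample from bin $\tau-1$ has depth $\tau$. For $t\ge\tau$, the set of the first $t$ classes is unchanged. So every stored sample has the depth of its bin, and a spare has depth equal to its index when it is set aside.

A class moves back by at most one position per pass. At step 3, the excluded classes of a spare with index $\tau$ are thus among the first $\tau+J$. It is paired with a bin $t$ satisfying $h<t-\tau<3h$, and $h\ge J$. So it reaches depth $t$ if it has no match in step 3.

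Between passes, pending samples have been compared only with objects whose classes are known. Their classes are therefore independent and uniform over the classes not excluded for them.

\subsection{The Cost of an Epoch}
An \emph{epoch} consists of steps 2 and 3, and it starts with all bins full. Given the history before a pass, $\tau$ is uniform on $\{1,\dots,N\}$. An occupied bin $t$ loses its sample to a match with probability
\[
\frac{N-t-1}N\cdot\frac2{N-t}+\frac1N\cdot\frac1{N-t}=\frac{2-o(1)}N .
\]
Given $\tau$ as well, these losses are independent, each with probability at most $2/(\gamma N)$. So the number of losses in a pass has conditional second moment $O_\gamma(1)$. The expected number of vacancies is at most $2J$ throughout the epoch.

Fix a segment. In each pass, the conditional mean number of losses in it is $2\gamma^3$, up to an error with expected absolute value $o(1)$. The same holds for the number of new spares with index in the segment, and this number is at most $2$. By orthogonality of martingale differences, both totals over the epoch differ from $2\gamma^3J$ by $O_\gamma(\sqrt J)$ in expected absolute value.

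A vacancy moves at most $2J$ bins during the epoch. It can disappear only at the ends of the array or when it lies in bin $\tau-2$ or $\tau-1$. The expected number of vacancies that change segment or disappear is thus $o(1)$.

There are $O(\gamma^{-3})$ segments. The first two have no supply of spares, and the spares with index at least $n-2h$ are not used. It follows that the expected number of unpaired spares and vacancies is $O(\gamma^3J)+O_\gamma(\sqrt J)$.

A paired spare costs at most $3h$ queries. It has a match with probability at most $3h/(\gamma N)\le3\gamma^2$, in which case its bin must be filled. Finishing a sample or filling a bin costs at most $N/\gamma$ queries on average. So the expected cost of step 3 is at most
\[
6Jh+\big(O(\gamma^2J)+O_\gamma(\sqrt J)\big)\frac N\gamma=O(\gamma NJ).
\]

In each pass, at most two samples move beyond the last bin, and each is finished with at most $2\gamma N$ queries. Filling bins $0$ and $1$ costs $O(1)$ queries on average. The expected cost of an epoch is therefore $J(N+1)/2+O(\gamma NJ)$.

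\subsection{Proof of Theorem~\ref{thm:mtf}}
With an unending supply of samples, the epochs are independent and identically distributed up to renaming the classes. Every pass with $\tau\ge2$ draws at least three fresh samples. By Wald's identity, the expected number of epochs until there have been more than $L/3$ such passes is at most $(L+3J)/(3J(1-1/N))$. By then a dataset of size $L$ is exhausted. The initial filling and the final finishing cost $O_\gamma(N^2)$ queries on average. A second application of Wald's identity gives
\[
\E[T]\le\Big(\frac16+O(\gamma)\Big)NL+O_\gamma(N^2).
\]
Since $\gamma$ is arbitrary, both claims follow.

\section{Proofs of Section~\ref{sec:perf}}\label{app:few}
\emph{Part 1.} We may replace any sample whose class has been output by its representative. Comparisons between representatives are wasted, and so are repeated comparisons. A query contains at most $\lfloor k^2/4\rfloor$ pairs consisting of a sample and a representative. At most $ML$ distinct pairs of samples are ever pending together. Lemma~\ref{lem:kempe} gives
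\[
\lfloor k^2/4\rfloor\,\E[T]+ML\ge(N-1)L/2 .
\]

For the matching upper bound, cycle through the representatives, showing $a=\lceil k/2\rceil$ at a time together with $b=\lfloor k/2\rfloor$ samples. Replace a sample when it matches a representative. A sample stays for $N/(2a)+O(1)$ queries on average, so the rate is $N/(2ab)+O(1)$.

\emph{Part 2.} Write $k=a+b$ with $a,b\ge1$, and process the samples in batches of $M$. We combine the basic and batch schemes of \cite{LKH}. Suppose that $n$ samples and $m$ classes remain. Choose $a$ of these classes at random. Split the samples at random into groups of $b$, with at most one smaller group. Query each group with the $a$ representatives, and keep one sample from each of its other classes. The discarded samples inherit their labels through their matches. Remove the $a$ classes and repeat. When $m<\sqrt N$, finish the remaining samples one by one.

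Sampling $b$ objects out of $n$ with and without replacement can be coupled to agree with probability at least $1-b^2/n$. By concavity of $x\mapsto1-(1-x)^b$, a full group contains on average at most $m(1-(1-1/m)^b)+b^3/n$ classes. The expected number of samples kept is therefore at most
\[
n\Big(1-\frac{a+(b-1)/2}m+O_k(m^{-2})\Big)+O_k(1).
\]
Put $\alpha=1+(b-1)/(2a)$. When $m$ classes remain, the expected number of samples is at most $(1+o(1))M(m/N)^\alpha+O_k(N)$. Summing over the rounds, the expected number of queries per sample is at most
\[
\frac{(1+o(1))N}{ab(\alpha+1)}+O_k\Big(\frac{N^2}M+\sqrt N\Big)=\frac{(1+o(1))N}{2ab+b(b-1)/2}.
\]

Take $b$ to be an integer nearest to $(4k-1)/6$, so that $1\le b\le k-1$. The last denominator is then at least $(4k-1)^2/24-3/8\ge\frac23k(k-1)$. This completes the proof of Theorem~\ref{thm:few}.

\end{document}
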